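# Balanced Measures: Parameter-free denoising of any suitably sampled compact set

Claude

*Autonomous unpublished manuscript*

## Abstract

The declutter-and-resample algorithm of Buchet, Dey, Wang and Wang removes outliers from a sample of a hidden compact set $K$ without asking the user for a parameter. Its guarantee assumes that the sample is uniform at all large scales. This restricts $K$ as well as the sample: a square with a segment attached has no fine sample of this kind.

We ask which shapes the algorithm can recover. The answer is all of them, provided that they are sampled with a suitable density and the resampling constant is raised from $10+2\sqrt2$ to $64$. Every nonempty compact subset $K$ of a metric space supports a probability measure $\mu$ such that the output converges to $K$ in Hausdorff distance whenever the empirical measure of the input converges weakly to $\mu$. If $K$ has doubling dimension at most $D$, with $D\ge1$, then for $\epsilon\to0$ error $O(\epsilon)$ is reached with $O(\epsilon^{-3D}\log(1/\epsilon))$ random points. A larger resampling constant, still independent of $K$ and $D$, brings the factor $3$ arbitrarily close to the optimal value $1$. The measure is obtained non-constructively, from the Knaster–Kuratowski–Mazurkiewicz lemma.

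## 1 Introduction

Geometric inference usually starts from a point set that is close to a hidden space $K$ in Hausdorff distance. One outlier is enough to break this assumption, so data have to be cleaned first. A cleaning procedure must decide whether a sparse part of the data is noise or a lightly sampled part of $K$.

Most procedures leave this decision to a parameter or a model. Methods based on the distance to a measure [3, 5] take a number $k$ of neighbors. Estimators for clutter noise such as [4] assume that $K$ is a manifold and that the noise has a given form.

Buchet, Dey, Wang and Wang [1] proposed an algorithm, ParfreeDeclutter, whose only input is the point set. It alternates a greedy selection, related to the density nets of [2], with a resampling step, and halves $k$ in each round. They prove a Hausdorff bound when the sample is uniform around $K$, within a factor $2$, at every scale above a given one. They leave open how far this can be relaxed.

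Uniformity looks like a condition on the sample, which one could meet by sampling more carefully. In fact some very simple sets cannot meet it (Proposition 2.2). This raises a question about the ground truth itself: *which compact sets can be sampled so that parameter-free decluttering recovers them from noise?*

**New work.** We show that every compact set can, in every metric space. The only change to the algorithm is that its resampling constant $10+2\sqrt2$ becomes $64$. The proof has three parts.

In Section 3 we find the sampling density. Given a measure, consider a greedy search that repeatedly shrinks its scale and moves to a densest ball nearby. For a typical measure it ends at a mode. We prove that every compact set carries a *balanced* measure, for which the search can end at *every* point. Such a measure has essentially one ground truth: if it is an $\epsilon$-noisy sample of some set $K'$, for any value of the mass parameter, then $K'$ is within $O(\epsilon)$ of $K$.

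In Section 4 we analyze the algorithm under a local sampling condition, which never compares the densities of distant regions. This part also applies to the original resampling constant. It then contains the parameter-free theorem of [1], with a larger constant in the error.

In Section 5 we show that samples of a balanced measure satisfy the local condition. They still do so after each point is moved by $O(\epsilon)$ and outliers are added anywhere, as long as the fraction of outliers is small compared with the least mass of an $\epsilon$-ball centered in $K$. This gives our main result, Theorem 5.2.

**Remark.** The closest existence result we know is the theorem of Vol'berg and Konyagin [11] that every compact doubling space carries a doubling measure; see also [6, 8, 12]. Doubling measures also compare the masses of nearby balls. However, they exist only on doubling spaces, and their constants grow with the dimension. A parameter-free algorithm needs one constant for all shapes. Proposition 2.3 shows that the natural comparison, centered at each point, cannot provide one.

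Our search resembles the hierarchically greedy rule of Mettu and Plaxton [9]. Our use of the KKM lemma [7] follows the pattern of existence proofs for envy-free divisions [10].

## 2 Preliminaries

Throughout, $(\mathbb X,d)$ is a metric space, $K\subseteq\mathbb X$ is nonempty and compact, and $P$ is a multiset of $n\ge1$ points of $\mathbb X$. Balls $B(x,r)$ are closed, and $d_H$ is the Hausdorff distance. We write $\mathcal P(K)$ for the space of Borel probability measures on $K$, which is compact and metrizable under weak convergence. From now on, constants hidden in $O(\cdot)$ are absolute.

**The $k$-distance.** Let $\mu$ be a finite measure with compact support and let $0<m\le\mu(\mathbb X)$. Following [3], put
$$\rho_\mu(x,s)=\min\{r\ge0:\mu(B(x,r))\ge s\},\qquad d_{\mu,m}(x)=\Big(\frac1m\int_0^m\rho_\mu(x,s)^2\,ds\Big)^{1/2}.$$
We identify $P$ with its counting measure. For an integer $k$, the $k$-distance $d_{P,k}(x)$ is then the root mean square distance from $x$ to its $k$ nearest neighbors. We use the following standard facts.

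- **(F1)** $d_{\mu,m}(x)$ is 1-Lipschitz in $x$ and nondecreasing in $m$. It does not decrease when mass is removed from $\mu$.
- **(F2)** $d(x,\operatorname{supp}\mu)\le d_{\mu,m}(x)$ and $\rho_\mu(x,m/2)\le\sqrt2\,d_{\mu,m}(x)$.
- **(F3)** $m\,d_{\mu,m}(x)^2$ is the minimum of $\int d(x,z)^2\,d\sigma(z)$ over measures $\sigma\le\mu$ of mass $m$.
- **(F4)** The map $(\mu,m,x)\mapsto d_{\mu,m}(x)$ is continuous on $\mathcal P(K)\times(0,1]\times K$.

For (F4), combine (F1), the Wasserstein stability bound $|d_{\mu,m}-d_{\nu,m}|\le m^{-1/2}W_2(\mu,\nu)$ of [3], and the fact that $m\,d_{\mu,m}(x)^2$ is $(\operatorname{diam}K)^2$-Lipschitz in $m$.

**The algorithm.** Declutter$(P,k)$ scans $P$ by nondecreasing $k$-distance, with ties broken arbitrarily. It selects $p$ if $B(p,2d_{P,k}(p))$ contains no point selected earlier. The algorithm of [1] is the following, with resampling constant $C=10+2\sqrt2$.

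> **ParfreeDeclutter**$(P)$
>
> 1. Set $i_*=\lfloor\log_2n\rfloor$ and $P_{i_*}=P$.
> 2. For $i=i_*,\dots,1$, let $Q_i=\text{Declutter}(P_i,2^i)$ and
> $$P_{i-1}=P_i\cap\bigcup_{q\in Q_i}B\big(q,\,C\,d_{P_i,2^i}(q)\big).$$
> 3. Return $P_0$.

We always assume $C\ge12.8$. By (F2), $|P_i|\ge2^i$ for all $i$. We abbreviate $g_i=d_{P_i,2^i}$, so that $g_0=d(\cdot,P_0)$. The selection rule gives, for $i\ge 1$,
$$\text{every }p\in P_i\text{ has some }q\in Q_i\text{ with }d(p,q)\le2g_i(p)\text{ and }g_i(q)\le g_i(p).\tag{1}$$

**Uniform samples.** The next definition is the hypothesis of [1, Theorem 4.1], whose conclusion is $d_H(P_0,K)\le(87+16\sqrt2)\epsilon$.

**Definition 2.1.** $P$ is a *uniform $\epsilon$-sample* of $K$ if there are a power of two $k_0\le n$ and numbers $\epsilon_k$, with $\epsilon_{k_0}=\epsilon$, such that:

1. for every power of two $k\in[k_0,n]$, we have $d_{P,k}\le\epsilon_k$ on $K$ and $d_{P,k}\ge\epsilon_k/2$ on $P$;
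2. $d(x,K)\le d_{P,k_0}(x)+\epsilon$ for all $x\in\mathbb X$.

**Proposition 2.2.** *The set $K=([-1,0]\times[0,1])\cup([0,4]\times\{0\})\subset\mathbb R^2$ has no uniform $\epsilon$-sample when $\epsilon>0$ is small enough.*

*Proof.* Suppose that $P$ is one. By Condition 1, a set of diameter less than $\epsilon/2$ contains fewer than $k_0$ points of $P$. By Condition 2, so does a set of diameter at most $r/4$ at distance at least $r\ge2\epsilon$ from $K$.

Let $y=(2,0)$. The part of $B(y,1)$ within $2\epsilon$ of the segment is covered by $O(1/\epsilon)$ sets of the first kind. For $j\ge1$, the part at distance between $2^j\epsilon$ and $2^{j+1}\epsilon$ is covered by $O(2^{-j}/\epsilon)$ sets of the second kind. Hence $|P\cap B(y,1)|\le Ak_0/\epsilon$ for an absolute constant $A$. Let $k$ be the power of two in $[2Ak_0/\epsilon,\,4Ak_0/\epsilon)$.

By (F2), each ball of radius $\sqrt2\epsilon$ centered in the square holds at least $k_0/2$ points. So a disc of radius $O(\sqrt\epsilon)$ around the center of the square holds $k$ points. Thus $k\le n$, and the lower bound in Condition 1 gives $\epsilon_k=O(\sqrt\epsilon)$. But $B(y,1)$ holds at most $k/2$ points, so $\epsilon_k\ge d_{P,k}(y)\ge1/\sqrt2$. ∎

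One might instead ask for uniformity only in the vicinity of each point. No absolute constant is possible in that condition either.

**Proposition 2.3.** *For every $c>0$ there is a finite metric space on which no probability measure $\mu$ of full support satisfies $d_{\mu,m}(w)\ge d_{\mu,m}(y)/c$ for all $m$, all $y$ and all $w\in B(y,2d_{\mu,m}(y))$.*

*Proof.* Take a path $v_0,\dots,v_L$, attach $2^{L+3}$ leaves to $v_0$, and use the graph metric. Suppose that $\mu$ satisfies the condition.

If $y,w$ are adjacent and $\mu(y)\le\mu(w)/2$, then $m=\mu(w)$ gives $d_{\mu,m}(w)=0$ and $d_{\mu,m}(y)\ge1/\sqrt2$, which is forbidden. So adjacent masses are within a factor $2$.

Now put $m=2^{L+2}\mu(v_0)$. The attached leaves have total mass at least $m$, and the path has mass at most $m/2$. Thus $d_{\mu,m}(v_0)\le1$ and $d_{\mu,m}(v_L)\ge L/\sqrt2$. This is a contradiction once $L>\sqrt2c$. ∎

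We will therefore ask only that each point lie in a fixed dilation of a ball on which the sample is uniform. The center of that ball may move as the scale changes.

## 3 Balanced measures

Fix a real number $b\ge4$. Let $\Delta$ be the diameter of $K$, or $1$ if $K$ is a point, and put $r_j=\Delta b^{-j}$.

**Definition 3.1.** A *descent* for $\mu\in\mathcal P(K)$ is a sequence $(x_j,m_j)_{j\ge0}$ in $K\times(0,1]$ such that $m_0=1$ and, for every $j$:

- **(D1)** $d(x_j,x_{j+1})\le3r_j$;
- **(D2)** $d_{\mu,m_j}(x_j)\le r_j$;
- **(D3)** $d_{\mu,m}(w)\ge r_{j+1}$ whenever $m_{j+1}<m\le1$, $w\in K$ and $d(w,x_j)<3r_j$.

Informally, $x_{j+1}$ gathers as much mass at scale $r_{j+1}$ as any point near $x_j$. Since $3r_j\le4(r_j-r_{j+1})$, the points $x_j$ converge to a *limit* $y\in K$, and
$$d(x_j,x_l)\le4(r_j-r_l)\quad(j\le l),\qquad d(x_j,y)\le4r_j.\tag{2}$$
We call $\mu$ *$b$-balanced* if every point of $K$ is the limit of some descent for $\mu$.

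**Lemma 3.2.** *Every $\mu\in\mathcal P(K)$ has a descent, and the limit of any descent lies in $\operatorname{supp}\mu$.*

*Proof.* Any $x_0\in K$ satisfies (D2) with $m_0=1$. Given $(x_j,m_j)$, consider the pairs $(w,m)$ with $w\in K\cap B(x_j,3r_j)$ and $d_{\mu,m}(w)\le r_{j+1}$. Such pairs exist: by (F2), there is a point $w\in\operatorname{supp}\mu$ within $r_j$ of $x_j$, and we can take $m=\mu(B(w,r_{j+1}))$.

By compactness and (F4), some pair has the largest $m$. Choosing it as $(x_{j+1},m_{j+1})$ gives (D1)–(D3). The second claim follows from $d(x_j,\operatorname{supp}\mu)\le r_j$. ∎

A set is *$r$-separated* if its points are at mutual distance at least $r$. Let $N(R,r)$ be the largest size of an $r$-separated subset of $K\cap B(x,R)$, over all $x\in K$. It is finite because $K$ is compact.

We say that $K$ has *dimension at most $D$*, where $D\ge1$, if $N(R,r)\le(4R/r)^D$ for all $R\ge r>0$. This holds for subsets of a $D$-dimensional normed space, and for sets of doubling dimension at most $D$.

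**Lemma 3.3.** *Every descent satisfies $m_{j+1}\ge m_j/(2N_j)$, where $N_j=N(2r_j,r_{j+1})$. Its limit $y$ satisfies $\mu(B(y,6r_j))\ge m_j/2$.*

*Proof.* By (D2) and (F2), $\mu(B(x_j,2r_j))\ge m_j/2$. With (2), this gives the second claim.

Take a maximal $r_{j+1}$-separated subset of $K\cap B(x_j,2r_j)$. The open balls of radius $r_{j+1}$ around its points cover $K\cap B(x_j,2r_j)$, so one of them has mass at least $m=m_j/(2N_j)$. Its center $w$ has $d_{\mu,m}(w)<r_{j+1}$ by (F3). Now (D3) forces $m\le m_{j+1}$. ∎

Lemma 3.2 says that, for every measure, *some* point of its support is a limit. The following classical result converts this into a measure for which *all* points are limits.

**KKM lemma** [7]. *Consider a simplex with finite vertex set $S$, and closed subsets $F_y$ of it, one for each $y\in S$. If, for every nonempty $T\subseteq S$, the face spanned by $T$ is contained in $\bigcup_{y\in T}F_y$, then $\bigcap_{y\in S}F_y\neq\emptyset$.*

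**Theorem 3.4.** *For every $b\ge4$, every nonempty compact metric space $K$ carries a $b$-balanced measure $\mu$. Any such measure has support $K$. If $K$ has dimension at most $D$, then for all $y\in K$ and $0<r\le\Delta$,*
$$\mu(B(y,r))\ge\Big(\frac{r}{16b\Delta}\Big)^{D'},\qquad\text{where }D'=D\,\frac{\log(16b)}{\log b}.$$

*Proof.* For $y\in K$, let $F_y\subseteq\mathcal P(K)$ be the set of measures having a descent with limit $y$.

We first show that $F_y$ is closed. Let $\mu^l\to\mu$, and let $(x_j^l,m_j^l)_j$ be a descent for $\mu^l$ with limit $y$. By Lemma 3.3, $m_j^l\ge\prod_{h<j}(2N_h)^{-1}$, a positive bound independent of $l$. After passing to a diagonal subsequence, $(x_j^l,m_j^l)$ converges to some $(x_j,m_j)\in K\times(0,1]$ for every $j$.

Conditions (D1) and (D2) pass to the limit, using (F4). For (D3), let $m>m_{j+1}$ and $d(w,x_j)<3r_j$. These inequalities are strict, so they hold for $m^l_{j+1}$ and $x_j^l$ when $l$ is large. Hence $d_{\mu,m}(w)=\lim_l d_{\mu^l,m}(w)\ge r_{j+1}$. Finally, $d(x_j,y)\le4r_j$ by (2), so the new descent has limit $y$. Thus $\mu\in F_y$.

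Now let $S\subseteq K$ be finite. The probability measures supported in $S$ form a simplex inside $\mathcal P(K)$. By Lemma 3.2, a measure in the face spanned by $T\subseteq S$ belongs to $F_y$ for some $y\in T$. The KKM lemma gives $\bigcap_{y\in S}F_y\ne\emptyset$. Since $\mathcal P(K)$ is compact, $\bigcap_{y\in K}F_y\neq\emptyset$, and any measure in this intersection is balanced.

A balanced measure has support $K$ by Lemma 3.2. If $K$ has dimension at most $D$, then $2N_j\le2(8b)^D\le(16b)^D=b^{D'}$, so $m_j\ge(r_j/\Delta)^{D'}$. Choose the first $j$ with $6r_j\le r$. Then $r_j>r/(6b)$, and Lemma 3.3 gives
$$\mu(B(y,r))\ge\frac12\Big(\frac r{6b\Delta}\Big)^{D'}\ge\Big(\frac r{16b\Delta}\Big)^{D'}.\qquad∎$$

The algorithm proceeds by mass, so we now index a descent by mass. We also extend its lower bound from $K$ to the ambient space, where the outliers lie.

**Lemma 3.5.** *Let $\mu$ be $b$-balanced and let $y\in K$. For each $m\in(0,1]$ there are $x(m)\in K$ and $r(m)\ge0$ such that:*

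1. *$d_{\mu,m}(x(m))\le r(m)$;*
2. *$d_{\mu,m}(w)\ge r(m)/(2b)$ for every $w\in\mathbb X$ with $d(w,x(m))\le2.5\,r(m)$;*
3. *$d(x(m),y)\le4r(m)$, and $d(x(m),x(m'))\le4(r(m)-r(m'))$ for $m'<m$.*

*Proof.* Fix a descent with limit $y$. Let $j$ be the first index with $m_{j+1}<m$, so that $m_j\ge m$. Set $(x(m),r(m))=(x_j,r_j)$. If there is no such index, put $j=\infty$ and $(x(m),r(m))=(y,0)$.

Claim 1 follows from (D2) and (F1), by passing to the limit if $j=\infty$. The index $j$ does not decrease when $m$ decreases, so Claim 3 follows from (2).

Claim 2 is trivial if $j=\infty$. Otherwise, suppose that $d_{\mu,m}(w)<r_{j+1}/2$. By (F2), some $w'\in K$ has $d(w,w')<r_{j+1}/2\le r_j/8$. Then $d_{\mu,m}(w')<r_{j+1}$ and $d(w',x_j)<3r_j$, contradicting (D3). ∎

One consequence is independent of any algorithm. Its hypothesis is the noisy-sample condition of [1], written for a measure.

**Corollary 3.6.** *Let $\mu$ be $4$-balanced on $K$. Let $K'\subseteq\mathbb X$ be nonempty and compact. If, for some $m\in(0,1]$, we have $d_{\mu,m}\le\epsilon$ on $K'$ and $d(\cdot,K')\le d_{\mu,m}+\epsilon$ on $\mathbb X$, then $d_H(K,K')\le41\epsilon$.*

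*Proof.* By (F2), every point of $K'$ is within $\epsilon$ of $K$. Given $y\in K$, take $x=x(m)$ and $r=r(m)$ from Lemma 3.5. Some $w\in K'$ is within $r+\epsilon$ of $x$. If $r>8\epsilon$, Claim 2 gives $d_{\mu,m}(w)\ge r/8>\epsilon$, which is false. So $r\le8\epsilon$ and $d(y,w)\le5r+\epsilon\le41\epsilon$. ∎

## 4 Decluttering without uniformity

We now state a condition on point sets that mirrors Lemma 3.5 and leaves room for noise. Fix $c\ge2$ and $\epsilon>0$. A pair $(x,a)\in\mathbb X\times\mathbb R$ is a *$k$-anchor* for $P$ if:

- **(A1)** $d(x,P)\le\epsilon\le a$;
- **(A2)** $d_{P,\,0.99k}(x)\le a$;
- **(A3)** $d_{P,k}(w)\ge a/c-\epsilon$ for all $w\in P\cap B(x,2.1a)$.

The *ball* of the anchor is $B(x,4a)$.

**Definition 4.1.** $P$ is a *$c$-balanced $\epsilon$-sample* of $K$ if there is $k_0=2^{i_0}$, with $0\le i_0\le i_*$, such that:

1. $d_{P,k_0}(y)\le\epsilon$ for all $y\in K$;
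2. $d(p,K)\le\frac32d_{P,k_0}(p)+\epsilon$ for all $p\in P$;
3. for every $y\in K$ there are $2^i$-anchors, one for each $i_0<i\le i_*$, whose balls $B_i$ satisfy
$$B(y,\rho_P(y,k_0))\subseteq B_{i_0+1}\subseteq\dots\subseteq B_{i_*}.$$

Condition 3 is void if $i_0=i_*$.

**Theorem 4.2.** *If $P$ is a $c$-balanced $\epsilon$-sample of $K$, with $c\ge2$, and $C\ge6.4c$, then ParfreeDeclutter returns a set with $d_H(P_0,K)=O(cC\epsilon)$.*

Every uniform $\epsilon$-sample is $2$-balanced. To see this, use the anchors $(y,a)$ with $a=\max\{\epsilon,d_{P,k}(y)\}$. Condition (A3) holds because $d_{P,k}(w)\ge\epsilon_k/2\ge a/2-\epsilon$, and the remaining conditions follow from Definition 2.1, (F1) and (F2). Since $10+2\sqrt2>12.8$, the theorem applies to these samples with the original resampling constant.

**Proof for Theorem 4.2.** Lemma 4.3 shows that a round keeps all the points in the ball of an anchor, unless the $k$-distance on that ball is already $O(c\epsilon)$. Because the balls are nested, this can be applied round after round, whatever is deleted outside them. Lemma 4.4 shows that a small $k$-distance stays small in later rounds. Together they keep $K$ well sampled until round $i_0$, which removes the outliers.

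**Lemma 4.3.** *Let $1\le i\le i_*$, let $B$ be the ball of a $2^i$-anchor $(x,a)$, and suppose that $P\cap B\subseteq P_i$. Then either $P\cap B\subseteq P_{i-1}$, or $g_i\le240c\epsilon$ on $B$.*

*Proof.* Write $k=2^i$ and $g=g_i$. By (A1), some $p\in P\cap B\subseteq P_i$ is within $\epsilon$ of $x$. Applying (1) to $p$ gives $w\in Q_i$ with
$$t:=d(x,w)\le2g(x)+3\epsilon.\tag{3}$$
Suppose that a point of $P\cap B$ is deleted. It lies outside the resampling ball of $w$, so
$$C\,g(w)<4a+t.\tag{4}$$

**Case 1:** $t\le2.1a$. By (A3), (F1) and (4),
$$\frac ac-\epsilon\le g(w)<\frac{6.1a}{6.4c}.$$
Hence $a<22c\epsilon$ and $g(w)<a/2$. On $B$ we get $g\le g(w)+t+4a\le6.6a\le240c\epsilon$.

**Case 2:** $t>2.1a$. Here (4) and $C\ge12.8$ give
$$a^2<0.227t^2,\qquad g(w)<0.227t,\qquad a+g(w)<0.704t.$$
Some neighbors of $x$ outside $B$ may have been deleted in earlier rounds. We bound $g(x)$ by replacing them with neighbors of $w$.

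By (A2) and (F3), there is a measure $\sigma_0\le P$ of mass $0.99k$ with $\int d(x,\cdot)^2d\sigma_0\le0.99ka^2$. Let $\sigma$ be its restriction to $B$, and write the mass of $\sigma$ as $(0.99-\varphi)k$. Then $\sigma\le P_i$ and
$$\int d(x,\cdot)^2\,d\sigma\le(0.99-16\varphi)ka^2.$$
In particular $\varphi\le1/16$.

Let $\tau\le P_i$ have mass $k$ and satisfy $\int d(w,\cdot)^2d\tau=kg(w)^2$. Let $\pi=\min(\sigma,\tau)$ have mass $\beta k$. Since $t\le d(x,\cdot)+d(w,\cdot)$, Minkowski's inequality in $L^2(\pi)$ gives $\sqrt\beta\,t\le a+g(w)$. Thus $\beta<1/2$.

It follows that $\tau'=\tau-\pi$ has mass more than $k/2$. After normalizing $\tau'$, its root mean square distance from $w$ is at most $\sqrt2g(w)$. Its mean square distance from $x$ is therefore at most $(t+\sqrt2g(w))^2<1.75t^2$.

Add to $\sigma$ the multiple of $\tau'$ that has mass $(0.01+\varphi)k<k/2$. The sum has mass $k$, and it is at most $\sigma+\tau'=\max(\sigma,\tau)\le P_i$. By (F3),
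$$g(x)^2\le\big(0.227(0.99-16\varphi)+1.75(0.01+\varphi)\big)t^2\le0.2423\,t^2.$$
So $g(x)\le0.4925t$, and (3) yields $t\le200\epsilon$. On $B$ we get $g\le g(x)+4a\le2.4t\le480\epsilon\le240c\epsilon$. ∎

The next lemma needs no sampling condition. It adapts the argument of [1, Lemma 4.5], which treats $j=0$ and $x\in P_i$.

**Lemma 4.4.** *For all $x\in\mathbb X$ and $0\le j\le i\le i_*$, we have $g_j(x)\le11g_i(x)$.*

*Proof.* Fix $j$ and use induction on $i$, the case $i=j$ being trivial.

If $P_i\cap B(x,\sqrt2g_i(x))\subseteq P_{i-1}$, then $g_{i-1}(x)\le g_i(x)$ by (F1) and (F2), and the induction hypothesis gives the claim. In particular, the claim holds at every point of $Q_i$.

Otherwise, some $z\in P_i$ with $d(x,z)\le\sqrt2g_i(x)$ is deleted. By (1), some $q\in Q_i$ satisfies
$$Cg_i(q)<d(z,q)\le2g_i(z)\le(2+2\sqrt2)g_i(x).$$
Thus $g_i(q)\le0.38g_i(x)$ and $d(x,q)\le6.25g_i(x)$. Therefore $g_j(x)\le d(x,q)+11g_i(q)\le11g_i(x)$. ∎

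**Putting everything together.** Put $G=2640c\epsilon$. We claim that $g_{i_0}(y)\le G$ for every $y\in K$. If $i_0=i_*$, this follows from Condition 1. Otherwise, apply Lemma 4.3 to the balls $B_{i_*},B_{i_*-1},\dots$ of Condition 3, for as long as its first alternative holds.

If the second alternative occurs at some $i>i_0$, then $g_i(y)\le240c\epsilon$, and Lemma 4.4 proves the claim. If it never occurs, then $P\cap B_{i_0+1}\subseteq P_{i_0}$. In that case $y$ keeps its $k_0$ nearest neighbors, and $g_{i_0}(y)\le\epsilon$.

By Lemma 4.4, every $y\in K$ now satisfies $d(y,P_0)=g_0(y)\le11G$.

It remains to bound the distance from the output to $K$. If $i_0=0$, Condition 2 places all of $P$ within $\epsilon$ of $K$. Otherwise, write $g=g_{i_0}$, take $q\in Q_{i_0}$, and let $y\in K$ be nearest to $q$. Condition 2 and (F1) give $d(q,y)\le\frac32g(q)+\epsilon$.

Some $p\in P_{i_0}$ is within $G$ of $y$, and so $g(p)\le2G$. By (1), some $q'\in Q_{i_0}$ has $g(q')\le2G$ and $d(q',y)\le5G$. If $g(q)>2G$, then $q'$ was selected before $q$, so
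$$2g(q)<d(q,q')\le\tfrac32g(q)+\epsilon+5G.$$
In either case $g(q)\le10G+2\epsilon$. Every point of $P_0\subseteq P_{i_0-1}$ is within $Cg(q)$ of some $q\in Q_{i_0}$. Its distance to $K$ is thus at most $(C+\frac32)(10G+2\epsilon)+\epsilon=O(cC\epsilon)$. ∎

## 5 Denoising an arbitrary compact set

We first say what it means for $P$ to be a noisy sample of a measure. Let $\mu$ be a probability measure with support $K$, and let $\nu=P/n$ be the empirical measure of $P$. Put
$$\theta=10^{-3},\qquad\mu_\epsilon=\inf_{y\in K}\mu(B(y,\epsilon)).$$
By compactness, $\mu_\epsilon>0$ for every $\epsilon>0$.

**Definition 5.1.** $P$ is *$\epsilon$-close* to $\mu$ if, for all $x\in\mathbb X$ and $r\ge0$,
$$\nu(B(x,r+\epsilon))\ge(1-\theta)\,\mu(B(x,r))-\theta\mu_\epsilon,$$
$$\mu(B(x,r+\epsilon))\ge(1-\theta)\,\nu(B(x,r))-\theta\mu_\epsilon.$$

This allows displacements of size $\epsilon$, small relative errors in density, and a small mass of outliers at arbitrary positions.

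**Theorem 5.2.** *Let $C\ge64$, and let $K$ be a nonempty compact subset of a metric space $\mathbb X$. There is a probability measure $\mu$ with support $K$, depending only on $C$ and the metric of $K$, for which ParfreeDeclutter with resampling constant $C$ has the following guarantees.*

1. *For every $\epsilon>0$ and every $P$ that is $\epsilon$-close to $\mu$, the output satisfies $d_H(P_0,K)=O(C^2\epsilon)$.*
2. *If the empirical measures of a sequence of inputs converge weakly to $\mu$, then the outputs converge to $K$ in Hausdorff distance.*
3. *Let $0<u\le\mu_{\epsilon/8}$ and $0<\delta<1$. Draw $s\ge12\,\theta^{-2}u^{-1}\ln\frac2{u\delta}$ independent points from $\mu$. With probability at least $1-\delta$, the bound in Part 1 holds for every input obtained by moving each point by at most $\epsilon/2$ and adding at most $\theta us/2$ arbitrary points.*
4. *If $K$ has dimension at most $D$ and $\epsilon\le\Delta$, then Part 3 applies with*
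$$u=\Big(\frac\epsilon{8C\Delta}\Big)^{D'},\qquad D'=D\,\frac{\log C}{\log(C/16)}.$$

The same measure serves for all $\epsilon$, and the algorithm is told nothing about $K$, $\mu$, $\epsilon$ or $D$.

For $C=64$ we have $D'=3D$. If also $C\ge16^{1+1/\gamma}$, then $D'\le(1+\gamma)D$. The exponent cannot go below $D$ for an algorithm that returns a subset of its input, because approximating a $D$-dimensional cube within $\epsilon$ takes order $\epsilon^{-D}$ points.

Some care in choosing the measure is necessary. By Part 1 with $K$ a point, an input with $99.9\%$ of its points in a ball of radius $\epsilon$ is cut down to a set of diameter $O(C^2\epsilon)$. So, whatever $C$ is, a disc with a sufficiently long and thin handle loses the end of that handle when it is sampled by area.

**Proof for Theorem 5.2.** We show that $\epsilon$-closeness nearly preserves the distance to a measure. We then use this to turn the pairs of Lemma 3.5 into anchors.

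**Lemma 5.3.** *If $P$ is $\epsilon$-close to $\mu$ and $\mu_\epsilon/4\le m\le1$, then everywhere on $\mathbb X$,*
$$d_{\nu,\,0.995m}\le1.01(d_{\mu,m}+\epsilon)\qquad\text{and}\qquad d_{\mu,\,0.995m}\le1.01(d_{\nu,m}+\epsilon).$$

*Proof.* For $0<s\le0.995m$ we have
$$(1-\theta)(s+0.005m)-\theta\mu_\epsilon\ge s+0.005m-5\theta m=s.$$
Hence $\rho_\nu(x,s)\le\rho_\mu(x,s+0.005m)+\epsilon$. Squaring, integrating and applying Minkowski's inequality gives
$$0.995\,d_{\nu,\,0.995m}(x)^2\le\frac1m\int_0^m(\rho_\mu(x,s)+\epsilon)^2ds\le(d_{\mu,m}(x)+\epsilon)^2.$$
The other inequality is symmetric. ∎

**Lemma 5.4.** *If $\mu$ is $b$-balanced on $K$ and $P$ is $\epsilon$-close to $\mu$, then $P$ is a $c$-balanced $2\epsilon$-sample of $K$, with $c=2.5b$.*

*Proof.* Let $k_0\ge1$ be the smallest power of two that is at least $n\mu_\epsilon/4$. Then $k_0=1$ or $k_0<n\mu_\epsilon/2$.

For $y\in K$, the ball $B(y,2\epsilon)$ contains at least $(1-2\theta)n\mu_\epsilon>0$ points of $P$, and hence at least $k_0$ points. So $k_0\le n$ and $\rho_P(y,k_0)\le2\epsilon$. This gives Condition 1.

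Let $p\in P$. If $0\le r<d(p,K)-\epsilon$, then $\mu(B(p,r+\epsilon))=0$. So $B(p,r)$ contains at most $n\theta\mu_\epsilon/(1-\theta)<k_0/100$ points. Thus $d_{P,k_0}(p)\ge\frac23(d(p,K)-\epsilon)$, which gives Condition 2.

For Condition 3, fix $y\in K$ and a power of two $k$ with $k_0<k\le n$. Put $m=0.995k/n$, which is at least $\mu_\epsilon/4$. Take $x=x(m)$ and $r=r(m)$ from Lemma 3.5, and set
$$a=1.01r+2\epsilon.$$
We check that $(x,a)$ is a $k$-anchor, with $2\epsilon$ in place of $\epsilon$. Condition (A1) holds because $x\in K$. Condition (A2) follows from Lemma 5.3, since $0.995^2>0.99$:
$$d_{P,\,0.99k}(x)\le d_{\nu,\,0.995m}(x)\le1.01(r+\epsilon)\le a.$$

If $a\le20\epsilon$, then (A3) is trivial, because $c\ge10$. Otherwise $a<1.13r$, so $B(x,2.1a)\subseteq B(x,2.5r)$. For $w$ in this ball, Lemma 5.3 at mass $k/n$ and Lemma 3.5 give
$$d_{P,k}(w)\ge\frac{d_{\mu,m}(w)}{1.01}-\epsilon\ge\frac r{2.02b}-\epsilon\ge\frac ac-2\epsilon.$$

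Finally, Claim 3 of Lemma 3.5 shows that the balls $B(x,4a)$ increase with $k$, and that each of them contains $B(y,2\epsilon)$. ∎

**Putting everything together.** Let $b=C/16\ge4$, and let $\mu$ be a $b$-balanced measure given by Theorem 3.4. With $c=2.5b$ we have $C=6.4c$. Part 1 therefore follows from Lemma 5.4 and Theorem 4.2.

For Part 2, all the measures involved live on one separable subspace, where weak convergence is convergence in the Prokhorov metric. Once the Prokhorov distance is less than $\min\{\epsilon,\theta\mu_\epsilon\}$, the input is $\epsilon$-close to $\mu$. Now apply Part 1 for each $\epsilon>0$.

For Part 3, take a maximal subset of $K$ with mutual distances greater than $\epsilon/4$. Partition $K$ into its Voronoi cells, breaking ties by a fixed order. Each cell has diameter at most $\epsilon/2$ and mass at least $u$, so there are at most $1/u$ cells. By the Chernoff bound, except with probability at most
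$$2u^{-1}\exp(-\theta^2su/12)\le\delta,$$
every cell $V$ receives between $(1-\theta/2)s\mu(V)$ and $(1+\theta/2)s\mu(V)$ of the drawn points. Assume that this happens, and note that $s\le n\le(1+\theta/2)s$.

A point drawn in a cell that meets $B(x,r)$ ends up in $B(x,r+\epsilon)$. Conversely, a drawn point that ends up in $B(x,r)$ comes from a cell contained in $B(x,r+\epsilon)$. Hence
$$\nu(B(x,r+\epsilon))\ge\frac{1-\theta/2}{1+\theta/2}\,\mu(B(x,r)),\qquad\nu(B(x,r))\le\Big(1+\frac\theta2\Big)\mu(B(x,r+\epsilon))+\frac{\theta u}2.$$
Since $u\le\mu_\epsilon$, the input is $\epsilon$-close to $\mu$, and Part 1 applies.

Part 4 is the mass bound of Theorem 3.4 with $r=\epsilon/8$. ∎

## 6 Discussions

Parameter-free decluttering places no restriction on the shape of the ground truth, once the sampling density is adapted to it. Mixed dimensions, fractal sets and sets of infinite dimension are all handled by one resampling constant. Three questions remain.

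First, the KKM lemma gives no efficient construction. Given a finite metric space, can an approximately balanced measure be computed in polynomial time? Explicit balanced densities for simplicial complexes would also be useful.

Second, we have not optimized the constants, and those in the error bound are large. Theorem 4.2 covers the original value $C=10+2\sqrt2$, but Theorem 5.2 uses $C\ge64$. We do not know the least resampling constant for which Part 2 of Theorem 5.2 holds for every compact set.

Third, the fraction of outliers allowed in Theorem 5.2 tends to zero with $\mu_\epsilon$. Those outliers may be placed by an adversary. It would be interesting to know which shapes admit a measure that tolerates a fixed fraction of diffuse noise.
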